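# The Latent Dimension of Convex Multi-view Subspace Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex formulations of subspace learning leave the number of latent factors free and rely on a regularizer to keep it small. With two views this costs nothing: a reconstruction of rank $r$ has an optimal factorization with $r$ factors. We determine what happens with more views. For every $K\ge3$, an optimal $K$-view solution can require $\Theta(Kr^2)$ factors, a constant fraction of the number of entries in the data matrix, and this occurs on an open set of data. Nearly optimal solutions are much smaller: as $r$ grows, the worst-case gap from using $k$ factors vanishes if and only if $k/r\to\infty$. Finally, for $K\ge r$ and every $s$, we find the price of using only $s$ factors beyond the rank, up to absolute constants.

## 1 Introduction

The purpose of subspace learning is to describe data with few latent factors. Fixing their number makes training non-convex, so a long line of work leaves it free and penalizes the size of the factors instead [1–4]. The resulting problem is convex in the reconstruction. The factors must still be extracted, however, and the dimension is reduced only if there are few of them. For a single view with Euclidean constraints, the singular value decomposition settles the matter. For general constraints the standard bound is Carathéodory's, which allows one factor for every entry of the data matrix.

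White, Yu, Zhang and Schuurmans [1] brought this approach to data with two views, by constraining each view's reconstruction model separately. They showed that the induced regularizer is a maximum of weighted trace norms. They recovered the factors by boosting, which leaves their number to be decided at termination, and they proposed an extension to more than two views. This raises a basic question: does the convex formulation still reduce dimension?

In this paper we answer the question at three levels of accuracy. For *exact* solutions the answer is no. The number of factors needed at rank $r$ jumps from $r$ with two views to more than $r^2/16$ with three, and Carathéodory's bound is tight up to a constant from then on (Theorem 5). For *nearly optimal* solutions the answer is yes. A multiple of $r$ suffices for any number of views, although the multiple must grow with the accuracy even for three (Theorems 7 and 8). When only *a few extra factors* are allowed, we give matching upper and lower bounds on the approximation ratio (Theorem 9).

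**Notation:** We write $A'$ for the transpose and $\|\cdot\|$ for the Euclidean norm. The Frobenius, trace and spectral norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_{\rm sp}$, and $\|H\|_{2,1}$ is the sum of the norms of the rows of $H$. The symbols $\lesssim$, $\asymp$, $O$ and $\Theta$ hide absolute constants.

## 2 Background

Let the data $Y$ have $t$ columns, with rows divided into $K$ views. For a matrix or vector with the same rows, a subscript $v$ selects the block of view $v$. The $K$-view version of the training problem in [1] is

$$\min_{C,H}\ L(CH;Y)+\alpha\|H\|_{2,1}\quad\text{s.t. every column of }C\text{ lies in }\mathcal C:=\{c:\|c_v\|\le1\ \forall v\},\tag{1}$$

where $L$ is convex and the number of columns of $C$ is free. Other radii reduce to this case by rescaling the views.

Call $ch'$ an *atom* if $c\in\mathcal C$ and $\|h\|=1$. The least penalty for a reconstruction $Z$ that uses $k$ factors is

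$$\Omega_k(Z):=\min\Big\{\sum_{i=1}^k\mu_i\ :\ Z=\sum_{i=1}^k\mu_i\,c^ih_i',\ \ \mu_i\ge0,\ \ c^ih_i'\text{ atoms}\Big\}.$$

This function has compact sublevel sets, and it is infinite if $k<\operatorname{rank}Z$. Its limit $\Omega:=\min_k\Omega_k$ is the norm whose unit ball is the convex hull of the atoms. Problem (1) is equivalent to minimizing $L(Z;Y)+\alpha\Omega(Z)$.

The *width* $w(Z)$ is the least $k$ with $\Omega_k(Z)=\Omega(Z)$. Appending zero rows or columns changes none of these quantities, and neither does passing to orthonormal coordinates on the row space. We may therefore assume $t=\operatorname{rank}Z$ when convenient.

The regularizer of [1] extends to $K$ views as

$$R(Z):=\max_{\eta\ge0,\ \sum_v\eta_v=1}\ \operatorname{tr}\Big(\sum_v\eta_vZ_v'Z_v\Big)^{1/2}.$$

The following facts are essentially known; see [1, 5] for (b) and [6] for the rotation used in (c). Appendix A gives a proof.

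**Proposition 1.** *Let $Z$ have rank $r\ge1$.*

*(a) $w(Z)\le Kr^2$.*

*(b) $R(Z)\le\Omega(Z)$, and $R(Z)$ is the minimum of $\|B\|_F$ over factorizations $Z=AB$ with $\|A_v\|_F\le1$ for all $v$. The minimum is attained by an $A$ with $r$ columns.*

*(c) If $K\le2$, then $\Omega(Z)=R(Z)$ and $w(Z)=r$.*

Take $A,B$ from (b) and any orthonormal basis $u_1,\dots,u_r$. Applying Cauchy–Schwarz to $Z=\sum_i(Au_i)(B'u_i)'$ gives

$$\Omega_r(Z)\le\Big(\sum_i\max_v\|A_vu_i\|^2\Big)^{1/2}R(Z).\tag{2}$$

## 3 Exact Recovery

We first show that Proposition 1(c) fails as badly as possible once a third view is present. The plan is to find a face of the unit ball of $\Omega$ whose dimension is of order $r^2$, but whose atoms form only a curve.

The first step encodes systems of quadratic equations as faces. Let $Q_0,Q_1,Q_2$ be symmetric $r\times r$ matrices, and write $q_j(h)=h'Q_jh$. Call the triple *admissible* if $q_0\ge0$ wherever $q_1=q_2=0$. Define

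$$\mathcal X:=\{h:\|h\|=1,\ q_0(h)=q_1(h)=q_2(h)=0\},\qquad\mathcal F:=\operatorname{conv}\{hh':h\in\mathcal X\}.$$

Put $Q_3=-Q_1-Q_2$ and choose $\delta>0$ with $I+\delta Q_v\succ0$ for $v=1,2,3$. Let $P$ be the three-view matrix with blocks $P_v=(I+\delta Q_v)^{1/2}$. Then $P'P=3I$, so

$$\phi(h):=\tfrac13\sum_{v=1}^3\|P_vh\|\le\|h\|,\quad\text{with equality iff }q_1(h)=q_2(h)=0.\tag{3}$$

**Lemma 2.** *Let the triple be admissible and $G\in\mathcal F$. Then $\Omega(PG)=1$. If $PG=\sum_i\mu_ic^ih_i'$ is a combination of atoms with $\mu_i>0$ and $\sum_i\mu_i=1+\epsilon$, then*

$$\sum_i\mu_i(1-\phi(h_i))\le\epsilon,\qquad\Big\|G-\sum_i\mu_ih_ih_i'\Big\|_{\rm tr}\le\sqrt{2\epsilon(1+\epsilon)}.\tag{4}$$

*If $\epsilon=0$, then $G=\sum_i\mu_ih_ih_i'$ with every $h_i\in\mathcal X$.*

*Proof.* For $h\in\mathcal X$ we have $Ph\in\mathcal C$, so $\Omega(PG)\le1$. Given a decomposition, set $b_i=P'c^i/3$. Then $\|b_i\|\le1$ and $G=\sum_i\mu_ib_ih_i'$. Taking traces,

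$$1=\sum_i\mu_ib_i'h_i\le\sum_i\mu_i\phi(h_i)\le\sum_i\mu_i.$$

This proves $\Omega(PG)=1$ and the first bound in (4). It also gives $\sum_i\mu_i\|b_i-h_i\|^2\le2\epsilon$, and the second bound follows by Cauchy–Schwarz.

If $\epsilon=0$, then $q_1(h_i)=q_2(h_i)=0$ by (3), so $q_0(h_i)\ge0$. Since $\sum_i\mu_iq_0(h_i)=\operatorname{tr}(Q_0G)=0$, every $h_i$ lies in $\mathcal X$. ■

It remains to make three real quadrics cut out a curve with a large span. We obtain them from two matrix pencils that have the same determinant, up to scale, but different signatures.

**Lemma 3.** *For every even $N$ there are symmetric $N\times N$ matrices $M^+(\lambda)$ and $M^-(\lambda)$, affine in $\lambda\in\mathbb R^2$, and a closed semialgebraic curve $\mathcal O$ with the following properties.*

*(a) On $\mathcal O$, both matrices have one-dimensional kernels, $M^+\succeq0$, and $M^-$ has exactly one negative eigenvalue. Its unit eigenvector changes sign when continued once around $\mathcal O$.*

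*(b) If $x$ and $y$ span the kernels of $M^+$ and $M^-$ at a point of $\mathcal O$, then the affine functions $x'M^+(\cdot)x$ and $y'M^-(\cdot)y$ have nonzero gradients pointing in opposite directions.*

*(c) As the point ranges over $\mathcal O$, the matrices $xx'$ span all symmetric $N\times N$ matrices.*

*Proof.* We perturb an explicit pencil to obtain $M^-$, then obtain $M^+$ from the Helton–Vinnikov theorem [7]. See Appendix B. ■

Fix $p\ge1$, let $r=N(p+1)$, and write $h=(y,X)$ with $y\in\mathbb R^N$ and $X\in\mathbb R^{N\times p}$. Define three quadratic forms by

$$q_0(h)+\lambda_1q_1(h)+\lambda_2q_2(h):=y'M^-(\lambda)y+\operatorname{tr}\big(X'M^+(\lambda)X\big).\tag{5}$$

**Lemma 4.** *The triple (5) is admissible, and*

$$\mathcal X=\{(\pm y_\lambda,\ x_\lambda u'):\lambda\in\mathcal O,\ u\in\mathbb R^p,\ \|u\|=1\},$$

*where $x_\lambda$ and $y_\lambda$ are suitably scaled nonzero kernel vectors of $M^+(\lambda)$ and $M^-(\lambda)$.*

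*Proof.* Suppose $q_1(h)=q_2(h)=0$. The negative eigenvector of $M^-$ changes sign around $\mathcal O$, so it is orthogonal to $y$ at some $\lambda\in\mathcal O$. At this $\lambda$, both terms on the right of (5) are nonnegative. Hence $q_0(h)\ge0$.

Equality forces $M^-(\lambda)y=0$ and $M^+(\lambda)X=0$. For unit vectors $h$ with this property, Lemma 3(b) shows that $q_1=q_2=0$ holds for exactly one pair of values $\|y\|,\|X\|_F$, both positive. At those values (5) also gives $q_0=0$. ■

These lemmas yield the first main result.

**Theorem 5.** *For $K\ge3$ and $r\ge6$, the largest width of a $K$-view matrix of rank at most $r$ is $\Theta(Kr^2)$. For $K=3$ and $r$ divisible by $4$, it exceeds $r^2/16$.*

*Moreover, take the squared loss, any $\alpha>0$, $r$ samples, and views of dimension $r$. On a nonempty open set of data, the same lower bounds hold for the number of nonzero rows of $H$ in every global minimizer of (1).*

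*Proof.* The upper bound is Proposition 1(a).

For three views, take $p=1$, so that $r=2N$. By Lemma 4, $\mathcal X$ is a semialgebraic set of dimension one. The nonnegative combinations of $k$ matrices $hh'$ with $h\in\mathcal X$ therefore form a semialgebraic set of dimension at most $2k$. By Lemma 3(c), the convex cone generated by all these matrices has dimension at least $N(N+1)/2$. So some $G\in\mathcal F$ needs at least $N(N+1)/4>r^2/16$ terms. By Lemma 2, $w(PG)$ is at least this large.

Padding with zeros covers $3\le K\le6$ and all $r\ge6$. For $K\ge7$, Appendix C combines $\lfloor(K-3)/2\rfloor$ copies of this example while adding only two samples.

For the last statement, the set $\{Z:\Omega_k(Z)>\Omega(Z)\}$ is open because $\Omega_k$ is lower semicontinuous. The minimizer of $\frac12\|Z-Y\|_F^2+\alpha\Omega(Z)$ is unique and continuous in $Y$. Every $Z$ occurs as the minimizer, by taking $Y\in Z+\alpha\,\partial\Omega(Z)$. The preimage of a nonempty open set is thus nonempty and open. ■

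With three views, then, $r$ samples in dimension $3r$ can force a latent representation of dimension more than $r^2/16$.

## 4 Efficient Approximate Recovery

A small loss of optimality removes this blow-up. The idea is to choose the rows of $H$ first and let each view fit its own model afterwards. No union bound over the views is then needed.

**Lemma 6.** *Let $f_1,\dots,f_k\in\mathbb R^r$. A matrix $D$ can be written as $\sum_id_if_i'$ with all $\|d_i\|\le T$ if and only if*

$$\operatorname{tr}(\Gamma'D)\le T\sum_i\|\Gamma f_i\|\quad\text{for all }\Gamma.\tag{6}$$

*Each of the following conditions implies (6).*

*(a) $\|D\|_F\le1$, and $\|y\|\le T\sum_i|f_i'y|$ for all $y$.*

*(b) $T=1$, $D=\sum_jb_jg_j'$ with $\|b_j\|\le1$, and $\sum_j|g_j'y|\le\sum_i|f_i'y|$ for all $y$.*

*Proof.* The right side of (6) is the support function of the compact convex set of representable matrices. Under (a), apply the hypothesis to each row of $\Gamma$. The triangle inequality then gives $\|\Gamma\|_F\le T\sum_i\|\Gamma f_i\|$. Under (b), put $y=\Gamma'\xi$ and average over a standard Gaussian $\xi$. This gives $\sum_j\|\Gamma g_j\|\le\sum_i\|\Gamma f_i\|$. ■

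We also use the standard consequence of symmetrization and contraction [8] that, for independent copies $f_i$ of a random vector $f$,

$$\mathbb E\sup_{\|y\|\le1}\Big(\mathbb E|f'y|-\frac1k\sum_{i=1}^k|f_i'y|\Big)\le2\sqrt{\mathbb E\|f\|^2/k}.\tag{7}$$

**Recovering $C$ and $H$:** Compute $Z=AB$ as in Proposition 1(b), which is a semidefinite program. Then proceed as follows.

1. Draw independent standard Gaussian vectors $g_1,\dots,g_k\in\mathbb R^r$.
2. By second-order cone programming, find the least $T$ such that $A=\frac Tk\sum_ic^ig_i'$ with all $c^i\in\mathcal C$. Return the columns $c^i$ and the rows $\frac Tkg_i'B$.

**Theorem 7.** *Let $Z$ have rank $r$ and any number of views.*

*(a) If $k\ge400r$, then with probability at least $1/2$ the procedure returns $Z=CH$ with*

$$\|H\|_{2,1}\le\big(\sqrt{\pi/2}+31\sqrt{r/k}\big)R(Z).$$

*In particular, $R\le\Omega\le\sqrt{\pi/2}\,R$.*

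*(b) If $k\ge800r$, then $\Omega_k(Z)\le(1+9\sqrt{r/k})\,\Omega(Z)$.*

*Proof.* (a) By (7) and Markov's inequality, with probability at least $3/4$,

$$\frac1k\sum_i|g_i'y|\ge\big(\sqrt{2/\pi}-8\sqrt{r/k}\big)\|y\|\quad\text{for all }y.$$

Lemma 6(a), applied to each $A_v$, then gives $T\le(\sqrt{2/\pi}-8\sqrt{r/k})^{-1}$. By Chebyshev's inequality, $\frac1k\sum_i\|B'g_i\|\le(1+2/\sqrt k)\|B\|_F$ with probability at least $3/4$. Multiplying these bounds proves (a).

(b) The same two bounds, with $B=I$, give $400r$ vectors $e_j$ such that $\|y\|\le\sum_j|e_j'y|$ for all $y$ and $\sum_j\|e_j\|\le3\sqrt r$.

Assume $t=r$ and $\Omega(Z)=1$, and take an optimal decomposition $Z=\sum_i\mu_ic^ih_i'$. Let $m=k-400r\ge k/2$. Sampling $m$ of the $h_i$ with probabilities $\mu_i$ and using (7), we find unit vectors $f_1,\dots,f_m$ with

$$\sum_i\mu_i|h_i'y|\le\frac1m\sum_l|f_l'y|+\frac2{\sqrt m}\sum_j|e_j'y|\quad\text{for all }y.$$

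By Lemma 6(b), applied to each view, the vectors $f_l/m$ and $2e_j/\sqrt m$ can serve as the rows of $H$. Their total length is at most $1+6\sqrt{r/m}$. ■

**Training:** Suppose $L\ge0$. Minimizing the convex function $L+\alpha R$ and applying the procedure solves (1) within a factor $\sqrt{\pi/2}+\epsilon$. It uses $O(r/\epsilon^2)$ factors, where $r$ is the rank of the minimizer.

No polynomial-time method achieves a smaller constant for all $K$ unless P = NP. Indeed, take scalar views, $\alpha=1$, and the loss $\beta\max\{0,1-\operatorname{tr}(\Gamma'Z)\}$ with $\beta$ large. The value of (1) is then $1/\max_{\|h\|\le1}\|\Gamma h\|_1$. This is NP-hard to approximate within any constant below $\sqrt{\pi/2}$ [9, Theorem 1.3].

One might hope that with only three views, a fixed multiple of $r$ factors becomes optimal as $r$ grows. The construction of Section 3 is stable enough to rule this out.

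**Theorem 8.** *For every $\kappa\ge1$ there is an $\epsilon>0$ such that, for all large $r$, some three-view matrix $Z$ of rank at most $r$ satisfies $\Omega_{\lfloor\kappa r\rfloor}(Z)>(1+\epsilon)\Omega(Z)$. Consequently, for any $K\ge3$ and any sequence $k_r$, as $r\to\infty$,*

$$\sup_{1\le\operatorname{rank}Z\le r}\frac{\Omega_{k_r}(Z)}{\Omega(Z)}\to1\quad\text{if and only if}\quad\frac{k_r}r\to\infty.$$

The proof, in Appendix D, lets $p$ grow in (5) and replaces the dimension count by a count of covering numbers.

## 5 Recovery with Few Extra Factors

We finally consider a latent dimension that may exceed the rank by only $s\ge0$. The price of this restriction is

$$\rho(K,r,s):=\sup\Big\{\frac{\Omega_{\operatorname{rank}Z+s}(Z)}{\Omega(Z)}\ :\ Z\text{ has }K\text{ views},\ 1\le\operatorname{rank}Z\le r\Big\}.$$

**Theorem 9.** *Let $\ell=\min\{\log2K,\ r\}$ and $\sigma=\max\{s,1\}$. For all $K\ge r\ge1$ and $s\ge0$,*

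$$\rho(K,r,s)^2\ \asymp\ \min\Big\{\ell,\ \Big(1+\frac\ell\sigma\Big)\log\Big(2+\frac r\sigma\Big)\Big\}.$$

*The upper bound also holds for $K<r$.*

The proof is given in Appendix E. When $K\ge r$ is polynomial in $r$, the price is of order $\sqrt{\log(2+r/\sigma)}$. With exponentially many views it starts at order $\sqrt r$, and the first $\log r$ extra factors gain only a constant. In both cases, a bounded price requires a number of extra factors proportional to $r$.

## 6 Comparisons

**Exact width.** Carathéodory's bound underlies the guarantees for general convex factorization models, such as those of [4]. Pełczyński and Tomczak-Jaegermann [10] showed that it can be attained for suitably chosen norms. Theorem 5 attains it, up to a constant, for a product of just three Euclidean balls. Any certificate that identifies a finite factorization with the convex optimum, such as the zero-column condition in [4], therefore needs quadratically many factors on these data.

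**Quadratic equations.** Sturm and Zhang [6] showed that a sum of matrices $hh'$ with $q_1(h)=0$ can be rewritten in the same form with as many terms as its rank. The proof of Theorem 5 shows that two real equations can require quadratically many terms. The use of eigenvector bundles to study real quadrics goes back to Agrachev [11]. Blekherman and Dunbar [12] relate triples with no common real zero to hyperbolic curves. That connection suggested the pairing of pencils in Lemma 3.

**Approximate width.** The constant $\sqrt{\pi/2}$ comes from the little Grothendieck inequality; see Nesterov [13] and, for factorization norms, Bach [3]. Theorem 7 combines it with Kashin representations [14] and Maurey's sampling argument. Bounds like Theorem 7(b) also follow from Lemma 6(b) and two-sided approximation of zonoids. Talagrand's theorem [15] gives $O(r\log r/\epsilon^2)$ factors, and the recent sparsifiers of Reis and Rothvoss [16] give a number linear in $r$. The main contribution of Section 4 is thus the converse, Theorem 8.

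**Few extra factors.** Theorem 9 uses the Garnaev–Gluskin theorem [17], and one of its two lower bounds adapts the packing argument of [18]. Those results concern Euclidean sections of $\ell_1$, which correspond here to tight frames and unlimited views. We allow arbitrary factors and determine the dependence on $K$.

## 7 Conclusion

Two views are the exact limit up to which convex multi-view subspace learning always has an optimal solution with as many factors as its rank. Beyond it, exact solutions can have as many factors as the data has entries, up to a constant. The quality of approximate solutions is governed by the ratio of the number of factors to the rank. These are worst-case results. We have not determined the best rate in $k/r$ in Theorem 7(b), nor the exact order of $\rho$ for $K<r$.

# Supplementary Material

We use one elementary estimate twice. For a standard Gaussian $g\in\mathbb R^j$, any $z$, and any $\varrho,\beta>0$,

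$$\Pr(\|g-z\|\le\varrho)\le e^{\varrho^2/2\beta^2}\,\mathbb E\,e^{-\|g-z\|^2/2\beta^2}\le\beta^je^{\varrho^2/2\beta^2}.\tag{8}$$

## A Proof of Proposition 1

Assume $t=r$.

(a) Projecting the $v$th block of each $c^i$ onto the column space of $Z_v$ preserves feasibility. So we may work in a space of dimension at most $Kr^2$. There $Z/\Omega(Z)$ is a boundary point of the convex hull of the atoms, and Carathéodory's theorem applies.

(b) Suppose $Z=AB$ with all $\|A_v\|_F\le1$. The matrix with blocks $\sqrt{\eta_v}A_v$ has Frobenius norm at most $1$, so $R(Z)\le\|B\|_F$. In particular $R\le1$ on atoms. Since $R$ is a norm, $R\le\Omega$.

For $S\succeq0$ we have $\operatorname{tr}S^{1/2}=\inf_{W\succ0}\frac12(\operatorname{tr}W+\operatorname{tr}SW^{-1})$. Sion's minimax theorem gives

$$R(Z)=\inf_{W\succ0}\tfrac12\Big(\operatorname{tr}W+\max_v\operatorname{tr}(Z_v'Z_vW^{-1})\Big).$$

The infimum is attained because $Z'Z\succ0$. By scaling, both terms in parentheses equal $R(Z)$ at the minimizer. Take $A=ZW^{-1/2}/\sqrt{R(Z)}$ and $B=\sqrt{R(Z)}\,W^{1/2}$.

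(c) Take $K=2$, adding a zero view if necessary. By the Schur–Horn theorem, $A_1'A_1-A_2'A_2$ has constant diagonal in some orthonormal basis. In that basis the same view attains every maximum in (2). Hence $\Omega_r(Z)\le R(Z)\le\Omega(Z)$. ■

## B Proof of Lemma 3

The Helton–Vinnikov theorem [7] states the following. Let $\chi$ be a real polynomial of degree $N$ in two variables with $\chi(0)=1$. Suppose its restriction to every line through the origin has only real roots. Then $\chi(\lambda)=\det(I+\lambda_1S_1+\lambda_2S_2)$ for some real symmetric $N\times N$ matrices $S_1,S_2$.

### B.1 The two pencils

Let $J(\lambda)=\left[\begin{smallmatrix}\lambda_1&\lambda_2\\\lambda_2&-\lambda_1\end{smallmatrix}\right]$, whose eigenvalues are $\pm\|\lambda\|$. Start from

$$M^0=(J-I)\oplus\bigoplus_{j=2}^{N/2}(J+jI),\qquad\det M^0=\prod_{j=1}^{N/2}(j^2-\|\lambda\|^2).$$

This determinant has $N$ simple real roots on every line through the origin. By compactness, the same is true of all nearby polynomials of degree $N$.

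On the annulus $3/4\le\|\lambda\|\le5/4$, the two lowest eigenvalues of $M^0$ are $-1-\|\lambda\|$ and $\|\lambda\|-1$, and the others are at least $3/4$. At polar angle $\vartheta$, the lowest eigenvector is

$$e(\vartheta)=(-\sin\tfrac\vartheta2,\ \cos\tfrac\vartheta2,\ 0,\dots,0).$$

Consider the symmetric pencils whose determinant defines a smooth complex projective curve of degree $N$. They form a Zariski open set. This set is nonempty: perturb the polynomial $\det M^0$ to a smooth one and apply the Helton–Vinnikov theorem. It is therefore dense, and we choose $M^-$ in it, close to $M^0$.

Apply the theorem again, to $\chi=\det M^-/\det M^-(0)$, and let $M^+=I+\lambda_1S_1+\lambda_2S_2$. Smoothness implies that $\chi$ is irreducible. It also implies that the homogenized pencils have corank at most one at every complex projective point. Otherwise the adjugate would vanish there, and with it the gradient of the determinant.

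Let $\mathcal O$ consist of the first zero of $\chi$ on each ray from the origin. It is a smooth semialgebraic closed curve near the unit circle.

Since $M^+(0)=I$, we have $M^+\succeq0$ on $\mathcal O$. If $M^-$ is close enough to $M^0$, then on $\mathcal O$ its lowest eigenvalue is negative, its second is zero, and the rest are positive. Its lowest eigenvector can be chosen continuously near $e(\vartheta)$, and $e(2\pi)=-e(0)$. This proves (a).

The lowest eigenvalue of $M^+$ and the second eigenvalue of $M^-$ are simple near $\mathcal O$ and vanish on it. Their gradients are therefore normal to $\mathcal O$. For unit $x$ and $y$, these are the gradients in (b). The first has negative radial component, since $x'M^+(\tau\lambda)x=1-\tau$ for $\lambda\in\mathcal O$. The second has radial component close to $1$, by comparison with $M^0$. This proves (b).

### B.2 The span of the kernel vectors

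Suppose a real symmetric $W$ satisfies $x'Wx=0$ for all kernel vectors of $M^+$ along $\mathcal O$. We show that $W=0$.

At a point of corank one, the adjugate is a nonzero multiple of $xx'$. So the form $\operatorname{tr}(W\operatorname{adj}(\lambda_0I+\lambda_1S_1+\lambda_2S_2))$, of degree $N-1$, vanishes at infinitely many points of an irreducible curve of degree $N$. By Bézout's theorem it is zero. Hence $x'Wx=0$ for every eigenvector $x$ of $S(\tau)=S_1+\tau S_2$ and every real $\tau$.

For real $\tau$ the eigenvalues of $S(\tau)$ are distinct, and $W$ has zero diagonal in its eigenbasis. Dividing the entries of $W$ by the eigenvalue differences gives a skew-symmetric solution $\Xi$ of

$$S(\tau)\,\Xi-\Xi\,S(\tau)=W.\tag{9}$$

For every complex $\tau$, the eigenspaces of $S(\tau)$ are one-dimensional. Any matrix commuting with $S(\tau)$ is thus a polynomial in it, and so is symmetric. The left side of (9) is therefore injective on complex skew-symmetric matrices. The same holds with $S_2$ in place of $S(\tau)$.

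Solvability of (9) is now equivalent to the vanishing of the maximal minors of the augmented system. These are polynomials in $\tau$ that vanish on $\mathbb R$. So (9) has a unique skew-symmetric solution $\Xi(\tau)$ for all $\tau\in\mathbb C$, and it is holomorphic by Cramer's rule. Injectivity for $S_2$ gives $\Xi(\tau)\to0$ as $|\tau|\to\infty$. By Liouville's theorem $\Xi\equiv0$, so $W=0$. This proves (c). ■

## C Proof of Theorem 5 for Many Views

Let $K\ge7$, $m=\lfloor(K-3)/2\rfloor$ and $r_0=4\lfloor(r-2)/4\rfloor$. Take $P$, $\mathcal X$ and $G$ from the three-view construction in dimension $r_0$.

For $j=1,\dots,m$, let $u_j\in\mathbb R^2$ be the unit vector at angle $\pi j/m$, and let $u_j^\perp$ be a unit normal to it. Let $n_1,\dots,n_m$ be vectors of equal length, normal to the directions at angles $\pi(j+\frac12)/m$. The function $\sum_j|n_j'u|$ is invariant under rotation by $\pi/m$. On the sector between consecutive such directions it is linear, and symmetric about the bisector. After scaling the $n_j$, we therefore have

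$$\sum_j|n_j'u|\le\|u\|,\quad\text{with equality iff }u\text{ is a multiple of some }u_j.$$

Write $h=(u,z)\in\mathbb R^2\times\mathbb R^{r_0}$. Let $c$ consist of three views $c_1,c_2,c_3\in\mathbb R^{r_0}$, $m$ scalar views $e_l$, and $m$ views $(a_l,b_l)\in\mathbb R\times\mathbb R^{r_0}$. We pass to a face of the unit ball of $\Omega$ in four steps. Each step optimizes a linear function of $ch'$ over the atoms that remain.

1. Maximize $\frac13\sum_vc_v'P_vz+\sum_le_ln_l'u$. By (3), the maximum is $\sqrt2$. It forces $\sqrt2\,h=(\pm u_j,x)$ for some index $j$ and some unit $x$ with $q_1(x)=q_2(x)=0$. It also forces $c_v=P_vx$ and determines the $e_l$.
2. Minimize $q_0(x)$, which is now linear in the block $c_1z'$. This forces $x\in\mathcal X$.
3. Maximize $\sum_la_l(u_l^\perp)'u$. By symmetry, every $j$ attains the same maximum. For $l\ne j$ this forces $|a_l|=1$, and hence $b_l=0$. The view $(a_j,b_j)$ remains free.
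4. Maximize $\sum_lb_l'z$. This forces $b_j=x$.

Every pair $(j,x)$ with $x\in\mathcal X$ survives. In the corresponding atoms, the block $b_lz'$ equals $xx'/\sqrt2$ for $l=j$ and is zero otherwise.

The face therefore contains a matrix $Z$ in which all $m$ of these blocks equal $G/(m\sqrt2)$. An optimal decomposition of $Z$ uses only atoms of the face, so it contains a separate decomposition of $G$ for each $j$. Thus $w(Z)>mr_0^2/16\gtrsim Kr^2$. Finally, $Z$ has at most $r$ columns and at most $K$ views, each of dimension at most $r$. ■

## D Proof of Theorem 8

The equivalence follows from the first statement and Theorem 7(b). To prove the first statement, fix an even $N>40\kappa$ and use (5) with a large even $p\ge N$. The number $\delta$ and the norms $\|Q_j\|_{\rm sp}$ can be taken independent of $p$. Let $\mathcal F_k$ be the set of convex combinations of $k$ matrices $hh'$ with $h\in\mathcal X$, and let $0<\theta<1$.

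**Stability.** There are $a,b>0$, independent of $p$, such that every unit vector $h$ satisfies

$$\operatorname{dist}(h,\mathcal X)\le\theta/4+a\,q_0(h)+b\,(1-\phi(h)).\tag{10}$$

First let $p=N$. On the compact set $\{\phi=1\}$, the form $q_0$ is nonnegative and vanishes only on $\mathcal X$. So for large $a$, inequality (10) holds strictly there with $b=0$. The set where this strict inequality fails is compact, and $1-\phi>0$ on it. A large $b$ then gives (10) everywhere. The same constants work for $p>N$, because all terms are invariant under $X\mapsto XU$ with $U$ orthogonal, and $X$ can be rotated to have only $N$ nonzero columns.

Suppose $G\in\mathcal F$ and $\Omega_k(PG)\le1+\epsilon$, and take a decomposition attaining $\Omega_k(PG)$. By (4), (10) and $\operatorname{tr}(Q_0G)=0$,

$$\sum_i\mu_i\operatorname{dist}(h_i,\mathcal X)\le(1+\epsilon)\theta/4+a\|Q_0\|_{\rm sp}\sqrt{2\epsilon(1+\epsilon)}+b\epsilon.$$

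Move each $h_i$ to its nearest point in $\mathcal X$ and normalize the weights. Moving $h_i$ changes $h_ih_i'$ in trace norm by at most twice the distance moved. So for some $\epsilon=\epsilon(N,\theta)>0$, every such $G$ is within trace distance $\theta$ of $\mathcal F_k$.

**Covering.** A point of $\mathcal X$ is specified by unit vectors $(\pm y_\lambda,x_\lambda)\in\mathbb R^{2N}$ and $u\in\mathbb R^p$. Take nets for these vectors and for the weights. This covers $\mathcal F_k$ by $(C_0/\theta)^{k(p+2N+1)}$ trace-norm balls of radius $\theta$, where $C_0>1$ is absolute.

**Packing.** Let $D=N(N+1)/2$. By Lemma 3(c), we can choose $D$ points of $\mathcal O$ whose matrices $x_jx_j'$ are linearly independent. For $p\times p$ matrices $W_j\succeq0$ of trace one, averaging over the sign in Lemma 4 shows that

$$G=\frac1D\sum_j\big(y_jy_j'\big)\oplus\big(x_jx_j'\otimes W_j\big)\in\mathcal F.$$

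Choose symmetric $B_j$ with $x_l'B_jx_l=1$ for $l=j$ and $0$ otherwise. The partial trace of the second block of $G$ against $B_j$ is $W_j/D$. So any two matrices of this form satisfy

$$\|G-\tilde G\|_{\rm tr}\ge\gamma\max_j\|W_j-\tilde W_j\|_{\rm tr},\qquad\gamma:=\big(D\max_j\|B_j\|_{\rm sp}\big)^{-1}.$$

Let $n=p/2$. Use $W=\frac1p\left[\begin{smallmatrix}I&E\\E'&I\end{smallmatrix}\right]$, where $E$ is $n\times n$ and $\|E\|_{\rm sp}\le1$. Then $\|W-\tilde W\|_{\rm tr}\ge\|E-\tilde E\|_F^2/p$.

A standard Gaussian matrix has expected spectral norm at most $2\sqrt n$. After division by $3\sqrt n$, it is a valid $E$ with probability at least $1/3$. By (8), it lies in any given Frobenius ball of squared radius $4\theta p/\gamma$ with probability at most $(200\theta/\gamma)^{p^2/8}$. Let each $W_j$ range over a maximal separated family. This gives at least $3^{-D}(\gamma/200\theta)^{Dp^2/8}$ points of $\mathcal F$ at mutual distances greater than $4\theta$.

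**Conclusion.** Fix $\theta$ so small that $\gamma/(200\theta)\ge(C_0/\theta)^{1/2}$, and take $\epsilon=\epsilon(N,\theta)$. If $\Omega_k(PG)\le1+\epsilon$ for all $G\in\mathcal F$, the three steps give

$$3^{-D}(C_0/\theta)^{Dp^2/16}\le(C_0/\theta)^{k(p+2N+1)}.$$

Hence $k\ge(1-o(1))N^2p/32$ as $p\to\infty$. Given a large $r$, choose an even $p$ with $N(p+1)\le r<N(p+3)$. Then $k\ge Nr/40>\kappa r$, as required. ■

## E Proof of Theorem 9

Write $\Lambda=\log(2+r/\sigma)$.

### E.1 Upper bound

The claimed bound increases with $r$, so let $Z$ have rank $r$. Write $Z=AB$ as in Proposition 1(b).

For a uniformly random orthonormal basis, the sum in (2) has expectation $\mathbb E\max_v\|A_vg\|^2$, where $g$ is standard Gaussian. This is at most $r$, and it is $O(\log2K)$ by Gaussian concentration. Hence $\rho^2\lesssim\ell$. This settles the cases $s=0$ and $r\le2$. The case $s>r$ follows from $s=r$, so assume $1\le s\le r$ and $r\ge3$.

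Let $k=r+s$. By the Garnaev–Gluskin theorem [17], $\mathbb R^k$ has a subspace of codimension $s$ on which $\|z\|\le b\|z\|_1$, with $b\asymp\sqrt{\Lambda/s}$. Let $F=[f_1,\dots,f_k]$ have orthonormal rows spanning this subspace. Define a norm on $\mathbb R^r$ by

$$\nu(x):=\min\{\|z\|_\infty:Fz=x\}=\max_{y\ne0}\frac{x'y}{\|F'y\|_1}\le b\|x\|.$$

Write $g=F\tilde g$ with $\tilde g$ standard Gaussian in $\mathbb R^k$, and clip the entries of $\tilde g$ to $[-\tau,\tau]$. The remainder has expected squared norm at most $ke^{-\tau^2/2}$. Taking $\tau^2=2\log(2+kb^2)$ gives

$$(\mathbb E\,\nu(g)^2)^{1/2}\le\tau+1\lesssim\sqrt\Lambda.$$

For $U\in SO(r)$, put $\psi_v(U)=(\mathbb E_\xi\,\nu(UA_v'\xi)^2)^{1/2}$ with $\xi$ standard Gaussian. This function is at most $b$ and is $b$-Lipschitz in the Frobenius norm. For uniform $U$ we have $\mathbb E\psi_v^2\le\mathbb E\nu(g)^2/r$.

Such a function exceeds its mean by $bx$ with probability at most $e^{-c_0rx^2}$, for an absolute $c_0>0$ [19]. A union bound, together with $\psi_v\le b$, yields a $U$ with

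$$\psi:=\max_v\psi_v(U)\lesssim\sqrt{(\Lambda+b^2\ell)/r}.$$

For every $\Gamma$ and $v$,

$$\operatorname{tr}(\Gamma'A_vU')=\mathbb E\,(\Gamma'\xi)'(UA_v'\xi)\le\mathbb E\Big[\nu(UA_v'\xi)\sum_i|\xi'\Gamma f_i|\Big]\le\psi\sum_i\|\Gamma f_i\|.$$

By Lemma 6, $AU'=\psi\,CF'$ with the columns of $C$ in $\mathcal C$. Thus $Z=CH$ with $H=\psi F'UB$, and

$$\|H\|_{2,1}\le\psi\sqrt k\,\|B\|_F\lesssim\sqrt{\Lambda(1+\ell/s)}\;R(Z).$$

### E.2 Reduction of the lower bound

It suffices to prove

$$\rho^2\gtrsim\Lambda\qquad\text{and}\qquad\rho^2\gtrsim\ell\min\{1,\Lambda/\sigma\}.\tag{11}$$

Since $\rho$ is nonincreasing in $s$, we may take $s=\sigma\ge1$. Since $\rho\ge1$, we may assume that $r/s$ exceeds a large absolute constant.

All views will be scalar. If $Z$ has $d$ columns and rows $z_v$, then Proposition 1(b) and Theorem 7(a) give

$$\Omega(Z)\le\sqrt{\pi d/2}\,\max_v\|z_v\|.\tag{12}$$

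In a feasible factorization $Z=CH$, every $z_v$ lies in the zonotope $\mathcal P(H)=\sum_i[-h_i,h_i]$. From here on, $h_i$ denotes the $i$th row of $H$.

### E.3 The first bound in (11)

Let $\omega=\sqrt{r/s}$, $d=\lfloor\sqrt{rs}\rfloor$ and $k=d+s\le2d$. Let $Z$ be an $r\times d$ standard Gaussian matrix. With probability at least $1-re^{-d/2}$, it has rank $d$ and all its rows have norm at most $2\sqrt d$. In that case $\Omega(Z)\le3d$.

Put $a=\omega^{-1/2}$, $\beta=a/48$ and $\zeta=\beta\sqrt a/2$. Define $T$ by $\Pr(|g_1|>4T)=a$ for a standard normal $g_1$, so that $T\asymp\sqrt\Lambda$. We show that $\Omega_k(Z)>Td$ with high probability.

**A fixed zonotope.** Suppose $H$ is $k\times d$ with $\|H\|_{2,1}\le2Td$. We claim that a standard Gaussian $g\in\mathbb R^d$ satisfies

$$\Pr\big(\operatorname{dist}(g,\mathcal P(H))\le\zeta\sqrt k\big)\le e^{-ak/8}.\tag{13}$$

Write the point of $\mathcal P(H)$ nearest to $g$ as $\sum_ix_ih_i$, where $x$ is a vertex of the set of valid coefficient vectors in $[-1,1]^k$. Let $I=\{i:|x_i|<1\}$. The vectors $h_i$ with $i\in I$ are linearly independent, and they are orthogonal to $g-\sum_ix_ih_i$.

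Put $|I|=d-j$. There are $\binom k{s+j}2^{s+j}$ choices for $I$ and the signs outside $I$. For each choice, two independent events must occur.

First, the projection of $g$ onto $\operatorname{span}\{h_i:i\in I\}$ lies in a fixed translate of $\sum_{i\in I}[-h_i,h_i]$. In the Gram–Schmidt basis, each coordinate is confined, given the later ones, to an interval of length at most $2\|h_i\|$. At least $k/2-s-j$ indices in $I$ have $\|h_i\|\le4T$. So this event has probability at most $e^{-ak/2+s+j}$.

Second, the remaining $j$ coordinates of $g$ lie in a fixed ball of radius $\zeta\sqrt k$. By (8), this has probability at most $\beta^je^{ak/8}$.

Summing over all choices bounds the probability in (13) by $e^{-3ak/8}\beta^{-s}(1+2e\beta)^k$. We have $2e\beta\le a/8$. Since $k/s\ge\omega/2$, we also have $s\log(1/\beta)\le ak/8$ for large $\omega$. This proves (13).

**All zonotopes.** Suppose $Z=CH$ is feasible with $k$ factors and $\|H\|_{2,1}\le Td$. Round the entries of $H$ independently and without bias to adjacent multiples of $\zeta/\sqrt d$, obtaining $\tilde H$. Then $\|\tilde H\|_{2,1}\le2Td$, and each row of $C(H-\tilde H)$ has expected squared norm at most $\zeta^2k/4$. So for some $\tilde H$, at least half of the rows of $Z$ lie within $\zeta\sqrt k$ of $\mathcal P(\tilde H)$.

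After rescaling, $\tilde H$ is an integer vector of dimension $kd$ and $\ell_1$ norm at most $2Td^2/\zeta$. There are $e^{O(kd\log\omega)}$ such vectors. By (13),

$$\Pr\big(\Omega_k(Z)\le Td\big)\le e^{O(kd\log\omega)}\,2^r\,e^{-akr/16}.$$

This tends to zero as $\omega\to\infty$, because $ar\ge d\sqrt\omega$ and $ak\ge\sqrt\omega/2$. Hence $\rho\ge T/3$.

### E.4 The second bound in (11)

If $K<25r^2$, then $\ell\lesssim\log2r$. Considering $s\ge\log2r$ and $s<\log2r$ separately shows that $\ell\min\{1,\Lambda/s\}\lesssim\Lambda$, so the first bound suffices.

Otherwise, let $n=\min\{\lfloor\log_5(K/r)\rfloor,r\}\asymp\ell$ and $d=n\lfloor r/n\rfloor\ge r/2$. Split $\mathbb R^d$ into coordinate blocks of size $n$. In each block take a $\frac12$-net of the unit sphere with at most $5^n$ points, and use all these points as the rows of $Z$. There are at most $K$ rows, $Z$ has rank $d$, and $\Omega(Z)\lesssim\sqrt d$ by (12).

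Let $Z=CH$ be feasible with $k=d+s$ factors and $\|H\|_{2,1}=T\sqrt d$. Then

$$\|Hy\|_1\ge\|Zy\|_\infty\ge\tfrac12\sqrt{n/d}\,\|y\|\quad\text{for all }y.\tag{14}$$

In particular, the range of $H$ has codimension $s$. The set $J=\{i:\|h_i\|\le2T/\sqrt d\}$ has at least $k/2\ge r/4$ elements.

Let $q=\lceil9s/\Lambda\rceil\le s$. By the standard packing lemma in [18], $J$ has at least $(|J|/4q)^{q/2}$ subsets of size $q$ whose pairwise intersections have size less than $q/2$. Since $r/s$ is large, this number is at least $e^{q\Lambda/4}>9^s$. Averaging over signs gives, for each such subset $I$, a sign vector $\varepsilon_I$ supported on $I$ with $\|H'\varepsilon_I\|\le2T\sqrt{q/d}$.

The unit ball of the $s$-dimensional quotient $\ell_1^k/\operatorname{range}(H)$ contains at most $9^s$ points at mutual distance at least $1/4$. So there are distinct subsets $I_1,I_2$ and a vector $y$ with

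$$\|Hy-(\varepsilon_{I_1}-\varepsilon_{I_2})/q\|_1\le1/4.$$

It follows that $\|Hy\|_1\le9/4$ and $\varepsilon_{I_1}'Hy\ge1/4$. By (14),

$$\tfrac14\le\|H'\varepsilon_{I_1}\|\,\|y\|\le2T\sqrt{q/d}\cdot\tfrac92\sqrt{d/n}=9T\sqrt{q/n}.$$

Therefore $T^2\gtrsim n/q\asymp\ell\min\{1,\Lambda/s\}$, which proves the second bound in (11). ■
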